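\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}

\title{On the price of point observations in Bayesian homogenization}
\author{Claude}
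\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian homogenization often reconstructs a PDE solution from its values at $n$ points. The best $n$ linear observations are instead the leading singular functions of the solution operator, which attain the Kolmogorov $n$-width. Can well-placed points do as well? In one dimension they attain the width. We show that in higher dimensions they do not, even as $n\to\infty$.
Consider a uniformly elliptic Dirichlet problem with a fixed scalar measurable coefficient and $L^2$ sources, on a bounded Lipschitz domain in dimension $d=2,3$. The least worst-case $L^2$ error from $n$ point values, divided by the $n$-width, converges to a constant $\gamma_d>1$. This constant depends neither on the medium nor on the domain, and $\gamma_2\le 2\sqrt3/\pi$.
For the periodic Sobolev space $H^s$, with any $d\ge2$ and $s>d/2$, the lower limit of the same ratio is at least $1+c_d$ and tends to infinity with $s$. For $s\ge d$, the asymptotic fraction of extra points needed to match the width lies between $c_d/s$ and $C_d\log s/s$.
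The corresponding ratio of posterior variances has lower limit above one in both settings, and in the periodic setting it also diverges with $s$.
\end{abstract}

\section{Introduction}

How much accuracy is lost when the solution of a PDE can be observed only at points?

If all linear observations are allowed, the best ones are known. Chen, Ding, Li, and Wright~\cite{CDLW} showed that the leading singular functions of the solution operator are optimal in two senses. They attain the Kolmogorov $n$-width, and they minimize the posterior variance in Owhadi's Bayesian formulation of numerical homogenization~\cite{Ow}. The basic example of that formulation, however, conditions on point values, and it produces the rough polyharmonic splines of~\cite{OZB}. These splines, like the multiscale bases of~\cite{MP,HZ}, match the $n$-width up to a constant factor.

There is reason to hope that a good placement of the points removes this factor. Spaces that attain the $n$-width are far from unique~\cite{FMSS}, and in one dimension Melkman and Micchelli~\cite{MM} showed that interpolation at suitable points attains it exactly. In higher dimensions, point values give the optimal \emph{order} of convergence in great generality~\cite{KU,DKU}; see the survey~\cite{KU26}. The lower bounds of~\cite{HKNV,KV} separate point values from general observations when the smoothness is close to the threshold $d/2$ for continuity. Asymptotic constants on general domains are discussed in~\cite{No}. We know of no earlier result that decides whether points are asymptotically optimal for the planar Poisson equation with $L^2$ sources, or for any isotropic Sobolev space of high smoothness in dimension $d\ge2$.

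This leaves two questions.
\begin{itemize}
\item Qualitatively: \emph{Can point observations be asymptotically as good as the singular functions when $d\ge2$?}
\item Quantitatively: \emph{How does their price depend on the medium and on the smoothness of the source?}
\end{itemize}
Here the price is the least $L^2$ error from $n$ point values divided by the least $L^2$ error from $n$ arbitrary linear observations. We study it as $n\to\infty$ in two settings. In both, the answer to the first question is no, under either criterion.

The first setting is a uniformly elliptic Dirichlet problem with a fixed scalar measurable medium and $L^2$ sources, in dimension two or three. The worst-case price converges to a constant $\gamma_d>1$ that is independent of the medium, its contrast, and the Lipschitz domain. In the plane $\gamma_2<1.103$ (Theorem~\ref{thm:rough}).

The second setting has constant coefficients, periodic boundary conditions, and solutions in $H^s$, with $d\ge2$ and $s>d/2$. One might expect smoothness to make point values more informative. In fact both prices tend to infinity with $s$ (Theorem~\ref{thm:smooth}). Measured in extra points, the worst-case loss is of order $1/s$ for $s\ge d$, up to one logarithm (Corollary~\ref{cor:extra}).

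The lower bounds rest on a statement about trigonometric polynomials that vanish on an arbitrary finite set (Proposition~\ref{prop:core}). It concerns sampling near Landau's critical density~\cite{La}. Its closest relatives are the theorem that a ball has no orthogonal basis of exponentials~\cite{Fu,IKP} and the construction of a set with no Riesz basis of exponentials~\cite{KNO}. We also recall a recent announcement by Ortega-Cerd\`a that balls have no such Riesz basis. We have not been able to consult it, and we claim no priority for that qualitative phenomenon. Our statement is quantitative, and it assumes neither separation of the points nor frame bounds.

Section~\ref{sec:prices} defines the two prices and reduces both to one counting problem. Section~\ref{sec:core} proves the main estimate. We apply it to smooth sources in Section~\ref{sec:smooth} and to rough media in Section~\ref{sec:rough}.

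\section{Two prices of point observations}\label{sec:prices}

We consider a linear equation $\cL u=f$ in $\Omega$, with the source in a Hilbert space $\cX$. The solutions form a Hilbert space $\cU$ with norm $\|u\|_\cU=\|\cL u\|_\cX$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_D$ for the $L^2$ norm on a set $D$, and $\lambda_1\ge\lambda_2\ge\cdots$ for the singular values of $\cL^{-1}:\cX\to L^2$. The volume of the unit ball is $\omega_d$, and $\rho_0=\omega_d/(2\pi)^d$. We work under one of two assumptions.

\begin{assumption}[Rough media]\label{as:rough}
The domain $\Omega\subset\Rb^d$ is bounded and Lipschitz, $d\in\{2,3\}$, and $\cX=L^2(\Omega)$. The operator is $\cL=-\nabla\cdot\kappa\nabla$ with zero Dirichlet data, where $\kappa:\Omega\to[1,\Lambda]$ is measurable.
\end{assumption}

\begin{assumption}[Smooth sources]\label{as:smooth}
The domain is $\Tb^d=(\Rb/2\pi\Zb)^d$ with normalized measure, $d\ge2$, $\cL=1-\Delta$, and $\cX=H^{s-2}$ for a real $s>d/2$. Thus
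$\|u\|_\cU^2=\sum_{\xi\in\Zb^d}(1+|\xi|^2)^s|\hat u(\xi)|^2$.
\end{assumption}

In both cases point evaluations are bounded on $\cU$. Under Assumption~\ref{as:rough} this follows from the De Giorgi--Nash--Moser estimates~\cite[Theorems 8.17 and 8.24]{GT}, and we set $s=2$. Weyl's law, which holds for measurable coefficients~\cite{BS}, gives in the two cases
\begin{equation}\label{eq:weyl}
\lambda_n\sim\Big(\frac{n}{\rho_0I}\Big)^{-2/d},\quad I=\int_\Omega\kappa^{-d/2},
\qquad\text{and}\qquad
\lambda_n\sim R_n^{-s},\quad R_n=\Big(\frac n{\omega_d}\Big)^{1/d}.
\end{equation}

A \emph{design} is a finite set $X\subset\Omega$. Let $\cU_X$ be the space of solutions that vanish on $X$, and let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of the inclusion $\cU_X\to L^2$. They are the same for real-valued and complex-valued functions.

\subsection{The Kolmogorov price}

The error of the minimum-norm interpolant of $u$ on $X$ is the $\cU$-orthogonal projection of $u$ onto $\cU_X$. Its largest $L^2$ norm over $\|f\|_\cX\le1$ is $\sigma_1(X)$. No other reconstruction from $u|_X$ does better, because $u$ and $-u$ give the same data when $u\in\cU_X$. With $n$ arbitrary linear observations, the least worst-case error is the Kolmogorov $n$-width $\lambda_{n+1}$. We therefore define
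\[
\sfK_n=\inf_{|X|\le n}\frac{\sigma_1(X)}{\lambda_{n+1}}.
\]

\subsection{The Bayesian price}

Now let $f$ be white noise in $\cX$. The posterior mean of $u$ given $u|_X$ is the same interpolant, and the posterior covariance has eigenvalues $\sigma_j(X)^2$. With $n$ arbitrary linear observations, the least trace of the posterior covariance is $\sum_{j>n}\lambda_j^2$; see~\cite{CDLW} for the discrete form. We define
\[
\sfB_n=\inf_{|X|\le n}\bigg(\frac{\sum_{j\ge1}\sigma_j(X)^2}{\sum_{j>n}\lambda_j^2}\bigg)^{1/2}.
\]

\subsection{Connection}

Both prices exceed one if every design misses many large solutions.

\begin{lemma}\label{lem:count}
Let $\alpha>0$ and $K\ge1$. Suppose that for all large $n$ and all $|X|\le n$, the space $\cU_X$ has a subspace of dimension at least $\alpha n$ on which $\|u\|\ge K\lambda_{n+1}\|u\|_\cU$. Then
\[
\liminf_{n\to\infty}\sfK_n\ge K,\qquad
\liminf_{n\to\infty}\sfB_n^2\ge1+\alpha\Big(\frac{2s}d-1\Big)(K^2-1).
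\]
\end{lemma}

\begin{proof}
The min-max principle gives $\sigma_j(X)\ge K\lambda_{n+1}$ for $j\le\lceil\alpha n\rceil$. Since $\cU_X$ has codimension at most $n$, it also gives $\sigma_j(X)\ge\lambda_{n+j}$ for all $j$. Hence
\[
\sum_j\sigma_j(X)^2\ge\sum_{j>n}\lambda_j^2+\alpha n(K^2-1)\lambda_{n+1}^2 .
\]
By~\eqref{eq:weyl}, $\sum_{j>n}\lambda_j^2\sim n\lambda_{n+1}^2/(2s/d-1)$.
\end{proof}

\begin{remark}\label{rem:1d}
For comparison, we recall why there is no Kolmogorov price when $d=1$~\cite{MM}. On an interval, let $X$ be the $n$ interior zeros of the $(n+1)$-st eigenfunction of $\cL$. This function is the ground state on each nodal interval, so $\|u\|^2\le\lambda_{n+1}\langle\cL u,u\rangle$ for $u\in\cU_X$. Thus $\sfK_n=1$ for every medium and every $n$. On the circle, a function that vanishes at $n$ equispaced points has $\|u'\|\ge\frac n2\|u\|$. Jensen's inequality then gives $\sfK_n\to1$ for every $s\ge1$.
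\end{remark}

\section{Point observations and the curvature of the spectrum}\label{sec:core}

Fix $d\ge2$, a design $X\subset\Tb^d$, and a large number $R$. In this section we divide all frequencies by $R$, so that they form the lattice $R^{-1}\Zb^d$. A complex trigonometric polynomial is identified with its sequence of coefficients, and $e_\xi$ denotes the standard basis. For $S\subset\Rb^d$, let $\#S$ be the number of lattice points in $S$, and let $\one_S$ be the projection onto the coefficients in $S$. Balls $B(z,r)$ are closed, $B_r=B(0,r)$, and $B=B_1$. Constants $c,C$ depend only on $d$.

For bounded $S$, let $N(S)$ be the space of polynomials with frequencies in $S$ that vanish on $X$. Let $Q_S$ be the orthogonal projection onto $N(S)$, and let $T_k$ be translation of the coefficients by a lattice vector $k$. Multiplication by an exponential preserves zeros, so
\begin{equation}\label{eq:shift}
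N(S+k)=T_kN(S).
\end{equation}
This is the only special property of point observations that we use. For $S\subset S'$ we also have
\begin{gather}
\dim N(S)\ge\#S-|X|,\qquad \dim N(S')\le\dim N(S)+\#(S'\setminus S),\label{eq:dim}\\
\|Q_{S'}e_0-Q_Se_0\|^2=\|Q_{S'}e_0\|^2-\|Q_Se_0\|^2.\label{eq:pyth}
\end{gather}

The following result says that a design with slightly more than $\#B$ points misses many functions whose frequencies lie almost entirely in $B$.

\begin{proposition}\label{prop:core}
There are $M\ge1$ and $\delta_0>0$, depending only on $d\ge2$, with the following property. Let $0<\delta\le\delta_0$, $R\ge R_0(d,\delta)$, and $|X|\le\#B_{1+\delta}$. Then $N(B_{1+M\delta})$ has a subspace of dimension at least $\delta R^d$ on which
\[
\|\one_{B^c}u\|\le\eps\|u\|,\qquad \eps=\eps(\delta):=\big(\log\log\delta^{-1}\big)^{-1/13}.
\]
\end{proposition}

We will show that if the conclusion fails, then $Q_S$ couples opposite sides of the ball at every scale above $\sqrt\delta$. Curvature allows this at only a limited number of well-separated scales.

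We first fix the geometry. The constants $b$, $\tau_0\le b/2$, $M$, and $\delta_0$ are chosen in this order and depend only on $d$. We take $\delta_0$ so small that $\eps<1$ and $M\delta\le\sqrt\delta$. Let $\bv=(1,0,\dots,0)$, $h=\lfloor M\delta R\rfloor/R$, and $k=h\bv$. For a scale $\tau\in[\sqrt\delta,\tau_0]$, put $\ell=\lfloor\tau/h\rfloor$ and $t=\ell h\in[\tau/2,\tau]$. Define
\begin{gather*}
U_0=\bigcup_{i=0}^\ell(B+ik),\qquad U=B_{1+2\tau^2}+[0,t]\bv,\\
\Gamma^+=U_0\setminus B,\qquad \Gamma^-=U_0\setminus(B+\ell k),\qquad
A^\pm=\Gamma^\pm\cap\{\pm\xi_1\ge b\}.
\end{gather*}
Let $\Gamma_i=(B+ik)\setminus(B+(i-1)k)$. By convexity, $\Gamma_i$ is disjoint from $B+jk$ for all $j<i$, and $\Gamma^+$ is the disjoint union of $\Gamma_1,\dots,\Gamma_\ell$. With $m_1=\#\Gamma_1$ we thus have
\[
m:=\#\Gamma^+=\#\Gamma^-=\ell m_1 .
\]

For fixed $\delta$, each of these sets satisfies $\#S=R^d|S|+O(R^{d-1})$. Integration along lines parallel to $\bv$ gives $|\Gamma_1|=h(\omega_{d-1}+O(h^2))$, and hence $|U\setminus U_0|\le C\tau^2$. Every point of $\Gamma^\pm$ has the form
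\begin{equation}\label{eq:param}
\theta+a\bv,\qquad \theta\in\Sb^{d-1},\quad \pm\theta_1\ge0,\quad 0\le a\le t,
\end{equation}
and the volume element in these coordinates is $|\theta_1|\,\rmd\theta\,\rmd a$. Hence $|\Gamma^\pm\setminus A^\pm|\le Cb\tau$. For small $b$ and $\tau_0$ and large $R$, it follows that
\begin{equation}\label{eq:counts}
m_1\ge cM\delta R^d,\qquad m\ge c\tau R^d,\qquad
\#(U\setminus B)\le1.01\,m,\qquad \#(\Gamma^\pm\setminus A^\pm)\le0.01\,m.
\end{equation}

\subsection{A good design couples opposite sides}

\begin{lemma}\label{lem:couple}
Suppose that $|X|\le\#B_{1+\delta}$ and that the conclusion of Proposition~\ref{prop:core} fails. Then
\[
\|\one_{A^-}Q_U\one_{A^+}\|_{\rm HS}^2\ge\tfrac14\eps^{12}m .
\]
\end{lemma}

\begin{proof}
On any subspace of $N(B_{1+M\delta})$, the map $\one_{B^c}$ has fewer than $\delta R^d$ singular values in $[0,\eps]$. In particular $\dim N(B)<\delta R^d$. For $M$ large, \eqref{eq:dim} and~\eqref{eq:counts} give
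\begin{equation}\label{eq:dimU}
\dim N(U)\le1.02\,m.
\end{equation}
Next, $N(B\cup(B+k))$ has dimension at least $m_1-\#(B_{1+\delta}\setminus B)\ge m_1-C\delta R^d$. For $M$ large, it therefore contains a subspace $Y$ of dimension $r\ge0.99\,m_1$ on which $\|\one_{\Gamma_1}u\|\ge\eps\|u\|$.

We use translation to pass from the scale $h$ to the scale $t$. By~\eqref{eq:shift}, the spaces $Y_i=T_{(i-1)k}Y$, $1\le i\le\ell$, lie in $N(U)$. Let $G$ be a matrix whose $i$-th block of columns is an orthonormal basis of $Y_i$. Let $H$ be a matrix whose $i$-th block is an orthonormal basis of $\one_{\Gamma_i}Y_i$. The columns of $H$ are orthonormal and supported in $\Gamma^+$.

Elements of $Y_j$ have no coefficients in $\Gamma_i$ when $i>j$. Thus $H^*G$ is block triangular, and the singular values of its diagonal blocks are at least $\eps$. Consequently
\[
\det(G^*\one_{\Gamma^+}G)\ge\det(G^*HH^*G)\ge\eps^{2\ell r},
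\]
while $\det(G^*G)\le1$ by Hadamard's inequality. So the range of $G$ has dimension $\ell r$, and the singular values of $\one_{\Gamma^+}$ on it have product at least $\eps^{\ell r}$. None of them exceeds one, so at least $\frac23\ell r\ge0.66\,m$ of them are at least $\eps^3$.

Requiring the coefficients in $\Gamma^+\setminus A^+$ to vanish costs at most $0.01\,m$ dimensions. Hence $F_+=\one_{A^+}|_{N(U)}$ has at least $0.65\,m$ singular values that are at least $\eps^3$. The same argument, started from $B+\ell k$ with step $-k$, applies to $F_-=\one_{A^-}|_{N(U)}$.

Let $N_\pm\subset N(U)$ be spanned by the corresponding right singular vectors. By~\eqref{eq:dimU}, $\dim(N_+\cap N_-)\ge0.28\,m$. Each $u$ in this intersection equals $F_+^*z$, where $z$ depends linearly on $u$ and $\|u\|\ge\eps^3\|z\|$. Then $\|F_-F_+^*z\|\ge\eps^6\|z\|$. Thus $F_-F_+^*=\one_{A^-}Q_U\one_{A^+}$ has at least $m/4$ singular values that are at least $\eps^6$.
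\end{proof}

\subsection{Curvature decouples them}

For $\theta$ uniformly distributed on $\Sb^{d-1}$ and $r>0$, define
\[
g(\theta,r)=Q_{B(-\theta,1+r)}e_0,\qquad \Phi(r)=\Eb\,\|g(\theta,r)\|^2 .
\]
The function $\Phi$ is nondecreasing and takes values in $[0,1]$. Coupling at a given scale forces it to increase.

\begin{lemma}\label{lem:decouple}
For every design $X$,
\[
\|\one_{A^-}Q_U\one_{A^+}\|_{\rm HS}^2\le Cm\big(\Phi(\tau^{1/5})-\Phi(\tau^2)+\tau^{1/4}\big).
\]
\end{lemma}

\begin{proof}
Let $(\theta,\theta')$ be uniformly distributed over the pairs of unit vectors with $|\theta-\theta'|\le\tau^{1/4}$. Both marginals are uniform. We take $\tau_0$ so small that $2\tau+\tau^{1/4}\le\tau^{1/5}$. Put $g'=g(\theta',\tau^{1/5})$ and
\begin{gather*}
\Sigma_\theta=\big\{p:\ |p|\ge2b,\ \big||p+\theta|-1\big|\le2\tau\big\},\\
E(\theta,\theta')=\|g'\|^2-\|g(\theta,\tau^2)\|^2+\|\one_{\Sigma_\theta}g'\|^2 .
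\end{gather*}
The two balls involved are nested, so $E\ge0$.

Fix a lattice point $\xi\in A^+$ and a point $y$ in the cube of side $1/R$ centered at $\xi$. In the representation~\eqref{eq:param} of $\xi$, the unit vector has first coordinate at least $b/2$. For large $R$ we can therefore write $y=\theta+a\bv$, where $\theta_1>0$, $-\tau\le a\le2\tau$, and $z=\xi-\theta$ lies within $\tau^2$ of the segment $[0,t]\bv$. Then
\[
B(z,1+\tau^2)\subset U\subset B(z,1+2\tau),\qquad A^-\cap B(z,1-2\tau)=\emptyset .
\]
For every $\theta'$ with $|\theta-\theta'|\le\tau^{1/4}$, translation by $-\xi$ gives
\[
B(-\theta,1+\tau^2)\subset U-\xi\subset B(-\theta',1+\tau^{1/5}),\qquad A^--\xi\subset\Sigma_\theta .
\]
By~\eqref{eq:shift}, $w=Q_{U-\xi}e_0$ equals $T_{-\xi}Q_Ue_\xi$. By~\eqref{eq:pyth}, $\|g'-w\|^2\le\|g'\|^2-\|g(\theta,\tau^2)\|^2$. Hence
\[
\|\one_{A^-}Q_Ue_\xi\|^2\le\|\one_{\Sigma_\theta}w\|^2\le2E(\theta,\theta').
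\]
Average over $\theta'$ and $y$, and sum over $\xi$. The cubes are disjoint and $\rmd y\le\rmd\theta\,\rmd a$, so
\[
\|\one_{A^-}Q_U\one_{A^+}\|_{\rm HS}^2\le C\tau R^d\,\Eb E
\le Cm\big(\Phi(\tau^{1/5})-\Phi(\tau^2)+\Eb\|\one_{\Sigma_\theta}g'\|^2\big).
\]

To bound the last term, condition on $\theta'$. This fixes $g'$, and $\theta$ is then uniform in a cap of radius $\tau^{1/4}$. If $p\in\Sigma_\theta$, then $\big||p|^2+2p\cdot\theta\big|\le5\tau$ and $|p|\ge2b$. For fixed $p$, the cosine of the angle between $p$ and $\theta$ thus lies in an interval of length $C\tau$, and the angle lies in an interval of length $C\sqrt\tau$. Each level set of this angle is a round $(d-2)$-sphere, and it meets the cap in $(d-2)$-dimensional measure at most $C\tau^{(d-2)/4}$. By the coarea formula, the conditional probability that $p\in\Sigma_\theta$ is at most $C\sqrt\tau/\tau^{1/4}$. Since $\|g'\|\le1$, we obtain $\Eb\|\one_{\Sigma_\theta}g'\|^2\le C\tau^{1/4}$.
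\end{proof}

The last paragraph is where curvature enters. For an interval or a cube, one frequency difference $p$ joins a fixed fraction of the boundary to the opposite side, and the estimate fails.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $\tau_j=\tau_0^{10^j}$, and let $J$ be the number of $j\ge0$ with $\tau_j\ge\sqrt\delta$. Then $J\ge c\log\log\delta^{-1}$ for small $\delta$. If the conclusion fails, Lemmas~\ref{lem:couple} and~\ref{lem:decouple} give
\[
\eps^{12}\le C\big(\Phi(\tau_j^{1/5})-\Phi(\tau_j^2)+\tau_j^{1/4}\big),\qquad 0\le j<J .
\]
Since $\tau_{j+1}^{1/5}=\tau_j^2$, the differences telescope, and $J\eps^{12}\le C$. This says that $(\log\log\delta^{-1})^{1/13}\le C$, which is false if $\delta_0$ is small enough.
\end{proof}

\section{Optimal designs for smooth sources}\label{sec:smooth}

The experiments in~\cite{CDLW} show that smoother sources make the singular values decay faster. Point observations cannot collect all of this gain.

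\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{as:smooth}, there is $c>0$, depending only on $d$, such that for every $s>d/2$,
\[
\liminf_{n\to\infty}\sfK_n\ge1+c\,\big(\log\log(s+20)\big)^c,\qquad
\liminf_{n\to\infty}\sfB_n\ge1+c\Big(1-\frac d{2s}\Big)\big(\log\log(s+20)\big)^c .
\]
\end{theorem}

\begin{proof}
Let $\delta\le\delta_0$, $y=s\delta$, and $R=R_n/(1+\delta/2)$. For large $n$ we have $n\le\#B_{1+\delta}$. Proposition~\ref{prop:core} then gives, for every $|X|\le n$, a subspace of $\cU_X$ of dimension at least $cyn/s$ on which
\[
\|u\|_\cU^2\le(1+R^2)^s\big(1+\eps^2(e^{2My}-1)\big)\|u\|^2 .
\]
We have $(1+\delta/2)^{2s}\ge e^{y/2}$. By~\eqref{eq:weyl}, Lemma~\ref{lem:count} applies with $\alpha=cy/s$ and any $K\ge1$ such that
\begin{equation}\label{eq:K}
K^2<\frac{e^{y/2}}{1+\eps^2(e^{2My}-1)} .
\end{equation}

We make two choices of $y$. First take a constant $y\le\min\{\delta_0,1/(2M)\}$ with $\eps(y)^2\le1/(16M)$. Since $s>1$, we have $\delta\le y$, and the right side of~\eqref{eq:K} is at least $(1+y/2)/(1+y/4)$. This gives the lower bounds $1+c$ and $1+c(1-d/(2s))$ for all $s>d/2$.

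For large $s$, take instead $y=(13M)^{-1}\log\log\log\sqrt s\ge1$. Then $\delta\le s^{-1/2}$, so $\eps^2\le e^{-2My}$. The right side of~\eqref{eq:K} is at least
\[
\tfrac12e^{y/2}=\tfrac12\big(\log\log\sqrt s\big)^{1/(26M)} .
\]
Combining the two choices and decreasing $c$ proves the theorem.
\end{proof}

We next bound the prices from above and compare with lattices. The upper bounds are applications of known tools: spectral sparsification~\cite{BSS} and volume sampling~\cite{GS,BBC}. Let $\Delta_d<1$ be the largest density of a lattice packing of balls in $\Rb^d$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:smooth} with $s\ge d$, there is $C=C(d)$ such that
\[
\limsup_{n\to\infty}\sfK_n\le Cs,\qquad \limsup_{n\to\infty}\sfB_n\le C\sqrt s .
\]
In contrast, if $X_n$ is a coset of a subgroup of $\Tb^d$ of order $n$, then
$\liminf_n\sigma_1(X_n)/\lambda_{n+1}\ge\Delta_d^{-s/d}$.
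\end{theorem}

\begin{proof}
The theorem of~\cite{BSS} states the following. If finitely many $v_i\in\Rb^m$ satisfy $\sum v_iv_i^\top=\mathrm{Id}$ and $n>m$, then there are weights $a_i\ge0$, at most $n$ of them nonzero, such that the eigenvalues of $\sum a_iv_iv_i^\top$ lie between $(1-\sqrt{m/n})^2$ and $(1+\sqrt{m/n})^2$.

Apply it to the $m$-dimensional space of real polynomials with integer frequencies $|\xi|\le R:=(1-1/s)R_n$, sampled on a fine grid. For large $n$ we obtain a design $X$ and a weighted $\ell^2$ seminorm $|\cdot|_X$ of the values on $X$ such that
\[
\|p\|/(2s)\le|p|_X\le2\|p\|
\]
for these polynomials, and hence for the complex ones. The upper bound persists when the frequencies lie in an integer translate of the ball.

Partition $\Zb^d$ into cubes $D$ of side comparable to $R$, each inside such a translate. Write $u\in\cU_X$ as $p+\sum_Du_D$, where $u_D$ collects the frequencies in $D$ with $|\xi|>R$. Since $s\ge d$,
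\[
\sum_D\|u_D\|\le\Big(\sum_D\max\{R,\operatorname{dist}(0,D)\}^{-2s}\Big)^{1/2}\|u\|_\cU\le CR^{-s}\|u\|_\cU .
\]
As $u$ vanishes on $X$, we have $\|p\|\le2s|p|_X\le4s\sum_D\|u_D\|$. Since $R^{-s}\le4R_n^{-s}$, the bound on $\sfK_n$ follows.

For $\sfB_n$, let $\mathsf C(X)$ be the prior covariance matrix of $u|_X$. Let $E_n$ be the $n$-th elementary symmetric function of the numbers $\lambda_j^2$. The Cauchy--Binet formula gives $\int\det\mathsf C(X)\,\rmd X=n!\,E_n$, where the integral is over $n$-tuples. The posterior variance at $x$ is $\det\mathsf C(X,x)/\det\mathsf C(X)$. If $X$ is drawn with density proportional to $\det\mathsf C(X)$, then
\[
\Eb\sum_j\sigma_j(X)^2=\frac{(n+1)E_{n+1}}{E_n}\le\frac{n+1}{n+1-m}\sum_{j>m}\lambda_j^2\qquad(m\le n).
\]
The inequality holds because any $n+1$ indices include at least $n+1-m$ that exceed $m$. Now take $m=\lfloor(1-1/s)n\rfloor$ and use~\eqref{eq:weyl}.

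Finally, the annihilator of a subgroup of order $n$ is a lattice of covolume $n$. It contains a vector $p\ne0$ with $|p|/2\le\Delta_d^{1/d}R_n$. Let $x_0\in X_n$, and let $\xi$ be an integer point nearest to $-p/2$. The function $e^{i\xi\cdot x}(1-e^{ip\cdot(x-x_0)})$ vanishes on $X_n$, and its two frequencies have length at most $|p|/2+\sqrt d$.
\end{proof}

Thus, for large $s$, lattice designs lose exponentially in $s$ in the worst case, while the best designs lose at most linearly. We do not know the true growth of the prices between the bounds of Theorems~\ref{thm:smooth} and~\ref{thm:upper}. In terms of the number of observations, these bounds differ by at most a logarithm.

\begin{corollary}\label{cor:extra}
Under Assumption~\ref{as:smooth} with $s\ge d$, let $n_{\rm pt}(\eta)$ and $n_{\rm lin}(\eta)$ be the least numbers of point observations and of linear observations that give worst-case error at most $\eta$. Then, with $c,C>0$ depending only on $d$,
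\[
1+\frac cs\le\liminf_{\eta\to0}\frac{n_{\rm pt}(\eta)}{n_{\rm lin}(\eta)}
\le\limsup_{\eta\to0}\frac{n_{\rm pt}(\eta)}{n_{\rm lin}(\eta)}\le1+\frac{C\log s}s .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:weyl}, both limits lie between $(\liminf\sfK_n)^{d/s}$ and $(\limsup\sfK_n)^{d/s}$.
\end{proof}

\section{Optimal designs for rough media}\label{sec:rough}

For a rough medium, both the $n$-width and the best error from point values depend on $\kappa$. Their limiting ratio does not.

\begin{theorem}\label{thm:rough}
There are constants $\gamma_2,\gamma_3>1$ such that, for every domain and medium satisfying Assumption~\ref{as:rough},
\[
\lim_{n\to\infty}\sfK_n=\gamma_d,\qquad \liminf_{n\to\infty}\sfB_n\ge1+c(d,\Lambda),
\]
where $c(d,\Lambda)>0$. Moreover, $\gamma_2\le2\sqrt3/\pi<1.103$.
\end{theorem}

The medium is fixed as $n\to\infty$. We do not claim that the convergence is uniform over media.

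As in other optimal location problems~\cite{BSV}, the constant comes from a cell problem. For $D_T=(0,T)^d$, let $\nu(T)$ be the least size of a set $Y\subset D_T$ such that
\begin{equation}\label{eq:cell}
\|u\|\le\|\Delta u\|\quad\text{for all }u\in H^2_0(D_T)\text{ that vanish on }Y .
\end{equation}
A sufficiently fine grid shows that $\nu(T)\le CT^d$ for $T\ge1$; see~\eqref{eq:wall} below. The function $\nu$ is nondecreasing and eventually positive. Restriction to subcubes gives $\nu(T')\ge\lfloor T'/T\rfloor^d\nu(T)$. Hence
\[
\rho_*=\lim_{T\to\infty}\nu(T)/T^d\in(0,\infty)
\]
exists. We will show that $\gamma_d=(\rho_*/\rho_0)^{2/d}$.

The next lemma transfers the cell problem to a medium that is nearly constant in the mean. Smooth cutoffs do not preserve the condition $\cL u\in L^2$, so this needs an argument, which we give in Appendix~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
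Let $d\in\{2,3\}$ and $0<\eps<1$. There is $C_\eps$, depending only on $\eps,d,\Lambda$, with the following property. Let $T\ge4$, $\kappa_0\in[1,\Lambda]$, and $D=D_T$, and let $D^-$ be the concentric cube of side $T-2$. There is $\eta\in(0,1]$ such that the following statements hold whenever $1\le\kappa\le\Lambda$ and $\|\kappa-\kappa_0\|_{L^1(D)}\le\eta$.
\begin{itemize}
\item[(a)] If $Y\subset D$ and $|Y|<\nu(T/\sqrt{\kappa_0})$, there is $u\in H^1(D)$, with compact support in $D\setminus Y$, such that $\|\cL u\|<\|u\|$.
\item[(b)] There is $Y\subset D$ with $|Y|=\nu(T/\sqrt{\kappa_0})$ such that every $u\in H^1(D)$ with $\cL u\in L^2(D)$ and $u|_Y=0$ satisfies
\[
\|u\|_{D^-}^2\le(1+\eps)^2\|\cL u\|_D^2+C_\eps\|u\|_{D\setminus D^-}^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Dilate the domain and the medium by a large factor $R$. This multiplies all $\sigma_j(X)$ by $R^2$. Tile $\Rb^d$ by cubes of side $T$. Call a cube $D$ \emph{regular} if it lies in $R\Omega$ and the hypothesis of Lemma~\ref{lem:cell} holds on it for some $\kappa_0$. Fix such a $\kappa_0$ and write $\nu_D=\nu(T/\sqrt{\kappa_0})$.

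If $x$ is a Lebesgue point of $\kappa$, the cube containing $Rx$ is regular for all large $R$. Since $|\partial\Omega|=0$, the other cubes that meet $R\Omega$ have total volume $o(R^d)$. Using $\eta\le1$, we obtain
\begin{equation}\label{eq:sum}
\sum_{D\text{ regular}}\nu_D=\big(1+o_T(1)+o_R(1)\big)\rho_*IR^d .
\end{equation}
Here $o_T(1)\to0$ as $T\to\infty$, at a rate depending only on $d$ and $\Lambda$, and $o_R(1)\to0$ as $R\to\infty$ for fixed $T$.

\medskip\noindent\textbf{Lower bound.}
Fix $0<\rho<\rho_*$ and define $R$ by $n=\rho IR^d$. Choose $T=T(\rho,d,\Lambda)$ so that the sum in~\eqref{eq:sum} is at least $\frac12(\rho+\rho_*)IR^d$ for large $R$. Let $|X|\le n$. Since $\nu_D\le\nu(T)$, at least $\alpha n$ regular cubes contain fewer than $\nu_D$ points, where $\alpha=(\rho_*-\rho)/(2\rho\,\nu(T))$.

Lemma~\ref{lem:cell}(a) gives one function in each of these cubes. Their supports are disjoint. After undoing the dilation, they span a subspace of $\cU_X$ of dimension at least $\alpha n$ on which
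\begin{equation}\label{eq:many}
\|u\|\ge R^{-2}\|u\|_\cU=(1+o(1))(\rho/\rho_0)^{2/d}\lambda_{n+1}\|u\|_\cU .
\end{equation}
Thus $\liminf\sfK_n\ge(\rho_*/\rho_0)^{2/d}$.

\medskip\noindent\textbf{Upper bound.}
In each regular cube place the points of Lemma~\ref{lem:cell}(b). Let $W=R\Omega\setminus\bigcup_{D\text{ regular}}D^-$. Take a grid of small cubes $q$ of side $h\le1$. Whenever $q$ meets $W$ and the concentric cube $2q$ lies in $R\Omega$, add the center of $q$ to the design.

Let $u$ be a solution that vanishes on the design, and extend $u$ and $\cL u$ by zero. Every $q$ that meets $W$ satisfies
\[
\|u\|_q\le Ch\|\nabla u\|_{3q}+Ch^2\|\cL u\|_{3q},
\]
with $C=C(d,\Lambda,\Omega)$. If $2q\subset R\Omega$, apply local boundedness~\cite[Theorem 8.17]{GT} and Poincar\'e's inequality to $u$ minus its mean on $2q$, and use that $u$ vanishes at the center. Otherwise $u$ vanishes on a fixed fraction of $3q$, because $\Omega$ is Lipschitz, and Poincar\'e's inequality suffices. Summing and using $\|\nabla u\|^2\le\|u\|\|\cL u\|$, we get
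\begin{equation}\label{eq:wall}
\|u\|_W^2\le Ch^2\big(\|u\|^2+\|\cL u\|^2\big).
\end{equation}
With Lemma~\ref{lem:cell}(b), this gives
\[
\|u\|^2\le(1+\eps)^2\|\cL u\|^2+C(1+C_\eps)h^2\big(\|u\|^2+\|\cL u\|^2\big).
\]
Choose $h$, independently of $T$, so small that this implies $\|u\|\le(1+2\eps)\|\cL u\|$.

The number of added centers is at most $Ch^{-d}(T^{-1}+o_R(1))R^d$. By~\eqref{eq:sum}, for large $T$ and then all large $R$, the design has at most $(1+\eps)\rho_*IR^d$ points. On $\Omega$ it satisfies $\sigma_1(X)\le(1+2\eps)R^{-2}$. Letting $\eps\to0$ gives $\limsup\sfK_n\le(\rho_*/\rho_0)^{2/d}$. Hence $\sfK_n\to\gamma_d=(\rho_*/\rho_0)^{2/d}$.

\medskip\noindent\textbf{The value of the constant.}
The construction in the upper bound also works on $\Tb^d$ for $-\Delta$, with $I=(2\pi)^d$. Since $\|\Delta u\|\le\|(1-\Delta)u\|$, it shows that $\limsup\sfK_n\le\gamma_d$ under Assumption~\ref{as:smooth} with $s=2$. Theorem~\ref{thm:smooth} now gives $\gamma_d>1$, that is, $\rho_*>\rho_0$.

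The bound on $\sfB_n$ follows from Lemma~\ref{lem:count} and~\eqref{eq:many} with $\rho=(\rho_0+\rho_*)/2$. Appendix~\ref{app:hex} shows that for $d=2$ a hexagonal lattice of density $(2\sqrt3/\pi)\rho_0$ satisfies~\eqref{eq:cell} for every $T$. This gives the bound on $\gamma_2$.
\end{proof}

In the plane, the proof also tells us where to put the points: locally on a hexagonal lattice of density proportional to $1/\kappa$, with a small fraction of extra points between the cells. We do not know whether this is optimal, that is, whether $\gamma_2=2\sqrt3/\pi$.

\appendix

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

We first note that for finite $Y\subset D$, the space $C_c^\infty(D\setminus Y)$ is dense in $\{u\in H^2_0(D):u|_Y=0\}$. Indeed, a functional in $H^{-2}(D)$ that annihilates the first space is supported on $Y$. It is then a combination of Dirac masses, because no distribution of positive order supported at a point belongs to $H^{-2}$ when $d\ge2$.

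Both parts are proved by contradiction. Let $\kappa_j\to\kappa_0$ in $L^1(D)$ be a sequence of media for which the statement fails. Write $\cL_j$ for their operators, and let $\cL_0=-\kappa_0\Delta$.

\medskip\noindent\textbf{Proof of (a).}
Let $Y_j$ be the sets for which the statement fails. Along a subsequence their points converge to a set $Y\subset\overline D$ with $|Y|<\nu(T/\sqrt{\kappa_0})$. By scaling and density, there is $u\in C_c^\infty(D\setminus Y)$ such that $f=\cL_0u$ satisfies $\|f\|<\|u\|$. Choose an open set $O$ with $\operatorname{supp}u\subset O\Subset D\setminus Y$. Then $\overline O\cap Y_j=\emptyset$ for large $j$.

The local solutions of $\cL_jw=0$ in $O$ that belong to $L^2(O)$ form a closed subspace, by Caccioppoli's inequality. Let $w_j$ be the orthogonal projection of $f$ onto it. The same inequality gives
\[
\|w_j\|_O^2=\int_Ofw_j=\int_O(\kappa_0-\kappa_j)\nabla u\cdot\nabla w_j
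\le C\|(\kappa_0-\kappa_j)\nabla u\|\,\|w_j\|_O ,
\]
with $C$ independent of $j$. So $w_j\to0$ in $L^2(O)$.

Extend $w_j$ by zero, and let $u_j\in H^1_0(D)$ solve $\cL_ju_j=f-w_j$. If $\phi\in L^2(D)$ vanishes on $O$, then $\cL_j^{-1}\phi$ is a local solution in $O$, and
\[
\langle u_j,\phi\rangle=\int_O(f-w_j)\,\cL_j^{-1}\phi=0 .
\]
Thus $u_j$ is supported in $\overline O$. Moreover,
\[
\cL_j(u_j-u)=-w_j+\nabla\cdot\big((\kappa_j-\kappa_0)\nabla u\big)\to0\quad\text{in }H^{-1}(D).
\]
Hence $u_j\to u$ and $\cL_ju_j\to f$ in $L^2$. For large $j$ we get $\|\cL_ju_j\|<\|u_j\|$, a contradiction.

\medskip\noindent\textbf{Proof of (b).}
Let $Y$ be an optimal set for $\nu(T/\sqrt{\kappa_0})$, dilated by $\sqrt{\kappa_0}$. Let $0\le\chi\le1$ equal one on the concentric cube of side $T-\frac32$ and vanish outside the one of side $T-\frac12$, with derivatives bounded independently of $T$. Write $V=D\setminus D^-$. If $u,\cL_0u\in L^2(D)$ and $u|_Y=0$, then $\chi u\in H_0^2(D)$, and
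\[
\|u\|_{D^-}\le\|\cL_0(\chi u)\|\le\|\cL_0u\|_D+C\|\nabla u\|_{\operatorname{supp}\nabla\chi}+C\|u\|_V .
\]
Caccioppoli's inequality in $V$ gives $\|\nabla u\|^2_{\operatorname{supp}\nabla\chi}\le C\|u\|_V(\|\cL_0u\|_V+\|u\|_V)$. By Young's inequality,
\begin{equation}\label{eq:const}
\|u\|_{D^-}^2\le(1+\eps)\|\cL_0u\|_D^2+C'_\eps\|u\|_V^2,
\end{equation}
where $C'_\eps$ depends only on $\eps,d,\Lambda$. Set $C_\eps=(1+\eps)C'_\eps$.

If (b) fails for $\kappa_j$ and this $Y$, there are $u_j$ vanishing on $Y$ with
\[
1=\|u_j\|_{D^-}^2>(1+\eps)\big((1+\eps)\|\cL_ju_j\|_D^2+C'_\eps\|u_j\|_V^2\big).
\]
Both $u_j$ and $\cL_ju_j$ are bounded in $L^2(D)$. By Caccioppoli's inequality and~\cite[Theorem 8.24]{GT}, a subsequence converges to some $u$, locally uniformly and weakly in $H^1_{\rm loc}(D)$. Then $u|_Y=0$, $\|u\|_{D^-}=1$, and $\cL_ju_j\to\cL_0u$ weakly in $L^2(D)$. Lower semicontinuity and~\eqref{eq:const} give $1\ge1+\eps$, a contradiction.

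\section{The hexagonal design}\label{app:hex}

Let $P\subset\Rb^2$ be a hexagonal lattice with minimal distance $2$, and let
\[
Y=\{y:\ p\cdot y\in2\pi\Zb\text{ for all }p\in P\}.
\]
The density of $Y$ is $2\sqrt3/(2\pi)^2=(2\sqrt3/\pi)\rho_0$. By the density statement in Appendix~\ref{app:cell}, it suffices to prove $\|u\|\le\|\Delta u\|$ for $u\in C_c^\infty(\Rb^2)$ vanishing on $Y$.

Poisson summation gives $\sum_{p\in P}\hat u(k+p)=0$ for all $k$. We show that $\sum_p(|k+p|^4-1)|\hat u(k+p)|^2\ge0$, and then integrate over $k$. A coset of $P$ has at most one point in the open unit disk. If it has none, there is nothing to prove. Otherwise call that point $k$, and let $r=|k|<1$. By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eq:hex}
\sum_{p\ne0}F(k+p)\le\frac1{1-r^4},\qquad F(\xi)=\frac1{|\xi|^4-1}=\sum_{j\ge1}|\xi|^{-4j}.
\end{equation}
The nonzero vectors of $P$ have length $2$, $2\sqrt3$, or $4$ (six of each), or at least $2\sqrt7$.

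For $|p|=2$, write $|k+p|^2=4+r^2-4r\cos\phi$. Then $F(k+p)$ is a power series in $\cos\phi$ with nonnegative coefficients, so its Fourier coefficients in $\phi$ are nonnegative. The sum over the six vectors is therefore largest when one of the angles is zero. There it equals
\[
\frac1{(2-r)^4-1}+\frac2{(4-2r+r^2)^2-1}+\frac2{(4+2r+r^2)^2-1}+\frac1{(2+r)^4-1}.
\]
The last three terms sum to at most $\frac{2}{9.56}+\frac2{15}+\frac1{15}$ if $r\le\frac12$, and to at most $\frac14+\frac2{26}+\frac1{38}$ if $r\ge\frac12$. Both numbers are below $0.41$.

The vectors of length $2\sqrt3$ and $4$ contribute at most $6/((2\sqrt3-1)^4-1)<0.168$ and $6/80=0.075$. For the remaining vectors, the open unit disks centered at $k+p$ are disjoint and lie in $\{|\xi|^2\ge10.8\}$, where $F$ is subharmonic. They contribute at most
\[
\frac1\pi\int_{|\xi|^2\ge10.8}F(\xi)\,\rmd\xi=\frac12\log\frac{11.8}{9.8}<0.093 .
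\]
These four bounds add up to less than $\frac34$. Finally, with $t=1-r\in(0,1]$,
\[
\frac1{1-r^4}-\frac1{(2-r)^4-1}=\frac{12+2t^2}{16-4t^2+4t^4-t^6}\ge\frac34 ,
\]
which proves~\eqref{eq:hex}.

\end{document}
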